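\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite,amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Shape of the Stability Region of Switched Linear Systems with Fixed and Random Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider switched linear systems in which each visit to a mode lasts for a fixed time plus an exponential time, and the modes follow an irreducible Markov chain. We ask which sets of fixed dwell times can be the mean-square stability region of such a system. For any given transition rates, every smooth domain with compact closure in the open orthant occurs after an arbitrarily small smooth deformation, with positive subsystems of sufficiently large dimension. The deformation cannot be omitted, because the boundary of a stability region never contains a curved piece of an algebraic hypersurface. The region is convex for all choices of symmetric subsystems if and only if the chain is reversible. Two numerical observations of Xiong, Lam, Shu and Mao are settled as consequences.
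\end{abstract}

\begin{IEEEkeywords}
Convexity, dwell time, random switching, reversibility, stability region.
\end{IEEEkeywords}

\section{Introduction}

The stability of a switched system depends on its subsystems and also on how long each of them stays active. When the subsystems cannot be altered, these durations are the design variables. The geometry of the set of stabilizing durations then decides how a design can be carried out.

For exponentially distributed durations, mean-square stability is characterized by coupled Lyapunov inequalities \cite{JC}. Xiong, Lam, Shu and Mao \cite{XLSM} placed a fixed dwell time $d_i$ before each exponential one and extended this test. Spectral tests for more general renewal signals are given in \cite{OM,OP}. All these tests treat one signal at a time. The set of all stabilizing vectors $d$ was plotted in \cite{XLSM} for three planar systems. The first plot was non-convex, the second appeared to have a straight boundary, and the third appeared to be convex.

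This paper asks which shapes such a stability region can have, and what accounts for those three pictures. For an irreducible chain with at least two modes, we prove the following.
\begin{enumerate}
\item If the state dimension is unrestricted, every smooth domain with compact closure in the open orthant is, after an arbitrarily small deformation, the stability region of unstable positive subsystems. Its closure is likewise the instability region of stable positive subsystems (Theorem~\ref{thm:1}).
\item Symmetric subsystems and a reversible chain always give a convex region. For every non-reversible chain, symmetric subsystems can give arbitrarily many connected components (Theorem~\ref{thm:2}).
\item Every semialgebraic part of the boundary lies in finitely many hyperplanes (Theorem~\ref{thm:3}). In particular, a ball can be approximated but is never attained.
\end{enumerate}
It follows that the third region in \cite{XLSM} is convex, and that the boundary of the second contains no line segment.

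The closest earlier work on complicated stability sets concerns almost sure stability as one switching rate varies. A loss of stability was exhibited in \cite{BLMZ}, arbitrarily many transitions were constructed in \cite{LMR}, and gamma distributed dwell times were examined in \cite{Lag}. Theorem~\ref{thm:1} deals with mean-square stability, and it prescribes the whole region in any number of parameters. For diagonal subsystems, convexity follows from Kingman's theorem \cite{Kin}, and convexity in the parameters of positive subsystems is obtained in \cite{ZOS}. The influence of symmetry on monotonicity in the switching frequency is discussed in \cite{MSS}. The convex half of Theorem~\ref{thm:2} is a short application of the known convexity of diagonally scaled norms (compare \cite{SO}), so the main content of that theorem is the converse. Under arbitrary switching, the stable tuples of matrices are known to form a non-semialgebraic set \cite{Koz,AJ}. Theorem~\ref{thm:3} is instead a local statement about each individual system. We know of no earlier version of the three theorems.

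\textit{Notation:} $\R_+=[0,\infty)$. The largest real part of an eigenvalue of $A$ is $\alpha(A)$. A matrix is Metzler if its off-diagonal entries are nonnegative, which means that it defines a positive system. Symmetric matrices are compared in the semidefinite order, and vectors entrywise. $\norm{\cdot}$ is the Euclidean norm or the norm it induces. A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities.

\section{Problem Formulation}

Following \cite{XLSM}, we study
\begin{equation}\label{eq:1}
\dot x(t)=A_{r(t)}x(t),\qquad x(t)\in\R^n,\quad r(t)\in\{1,\dots,m\}.
\end{equation}
Throughout, $m\ge2$ and $\Pi=(\pi_{ij})$ is an irreducible transition rate matrix. Put $v_i=-\pi_{ii}$, $p_{ii}=0$, $p_{ij}=\pi_{ij}/v_i$ for $j\ne i$, and $P=(p_{ij})$. The switching instants are $0=t_0<t_1<\cdots$. A visit to mode $i$ lasts for
\[
\tau_i=d_i+\eta_i,
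\]
where $d_i\ge0$ is fixed and $\eta_i$ is exponential with rate $v_i$. The next mode is $j$ with probability $p_{ij}$. All these random choices are made independently.

\begin{definition}
The stability region $\cS$ is the set of $d\in\R_+^m$ such that
\begin{equation}\label{eq:2}
\E\Big\{\int_0^\infty\norm{x(t)}^2dt\;\Big|\;x_0,r_0\Big\}<\infty
\end{equation}
for all $x_0$ and $r_0$. Its boundary relative to $\R_+^m$ is denoted by $\partial\cS$.
\end{definition}

Let $\mu$ be the stationary distribution of $P$. The time reversal $P^*$ is the stochastic matrix with entries $p^*_{ij}=\mu_jp_{ji}/\mu_i$.

\begin{definition}
$\Pi$ is reversible if $P^*=P$. The family $(A_i)$ is admissible if $2\alpha(A_i)<v_i$ for all $i$. It is irreducible if $\{0\}$ and $\R^n$ are its only common invariant subspaces.
\end{definition}

\begin{remark}
The stationary distribution of $\Pi$ is proportional to $(\mu_i/v_i)$, so reversibility is the usual detailed balance condition. It always holds when $m=2$.
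\end{remark}

\section{Analysis of the Stability Region}

We first express $\cS$ through a spectral radius. Next we construct auxiliary systems whose spectral radius can be prescribed to first order, which yields the results on shape and convexity. The restriction on algebraic boundaries is derived last.

\subsection{The Second Moment Operator}

For an $m$-tuple $X$ of vectors or matrices, write $(PX)_i=\sum_jp_{ij}X_j$, and similarly for $P^*$. For an admissible family and any $d\in\R^m$, define an operator on $m$-tuples of symmetric matrices by
\begin{align}
(\cT(d)X)_i&=\E\big\{e^{A_i^T\tau_i}(PX)_i\,e^{A_i\tau_i}\big\}\notag\\
&=e^{\mathcal L_id_i}(I-\mathcal L_i/v_i)^{-1}(PX)_i,\label{eq:3}
\end{align}
where $\mathcal L_iY=A_i^TY+YA_i$. Let $\rho(d)$ be its spectral radius. It is continuous in $d$ and is unchanged by a change of state coordinates.

The operator preserves the cone of positive semidefinite tuples. We use two standard facts about such operators \cite[Ch.~1]{BP}. The spectral radius is an eigenvalue, with an eigenvector in the cone. It also equals $\lim_k\norm{\cT^kX}^{1/k}$ for any positive definite tuple $X$, so it does not decrease when a cone-preserving operator is added.

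The next lemma is a spectral form of the test in \cite{XLSM}; see also \cite{OM,OP}.

\begin{lemma}\label{lem:1}
If the family is not admissible, then $\cS$ is empty. Otherwise $\cS=\{d\in\R_+^m:\rho(d)<1\}$. If, in addition, the $A_i$ have a common block triangular form, then $\rho=\max_a\rho_a$ on $\R_+^m$, where $\rho_a$ belongs to the $a$th family of diagonal blocks.
\end{lemma}

\begin{IEEEproof}
The matrix $Q_i=\int_0^\infty\Pr\{\tau_i>t\}e^{A_i^Tt}e^{A_it}dt$ is finite exactly when $2\alpha(A_i)<v_i$, and it is then positive definite. The first visit contributes $x_0^TQ_{r_0}x_0$ to \eqref{eq:2}, so admissibility is necessary. If $\Phi_k$ is the transition matrix from $0$ to $t_k$, then
\[
(\cT^kX)_i=\E\{\Phi_k^TX_{r(t_k)}\Phi_k\mid r_0=i\}.
\]
Hence the expectation in \eqref{eq:2} equals $\sum_kx_0^T(\cT^kQ)_{r_0}x_0$. Every tuple lies between two multiples of $Q$, so these series all converge exactly when $\rho(d)<1$.

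In the triangular case, $\cT$ is block triangular. The $k$th power of its $(a,b)$ diagonal part is $X\mapsto\E\{(\Phi_k^a)^TX_{r(t_k)}\Phi_k^b\mid r_0\}$, where $\Phi_k^a$ is the $a$th diagonal block of $\Phi_k$. By the Cauchy--Schwarz inequality, this part has spectral radius at most $\sqrt{\rho_a\rho_b}$. For $a=b$ its spectral radius is $\rho_a$.
\end{IEEEproof}

\subsection{Weakly Coupled Systems}

A \emph{coupling} consists of symmetric negative definite Metzler matrices $F_1,\dots,F_m$ of a common size, and vectors $u_i,w_i$ with $F_iu_i\le0$ and $F_iw_i\le0$. Given a coupling, $s\in\R^m$ and $\varepsilon>0$, set
\begin{equation}\label{eq:4}
A_i=\varepsilon s_iI+
\begin{bmatrix}
\varepsilon w_i^TF_iu_i&-\sqrt\varepsilon\,w_i^TF_i\\
-\sqrt\varepsilon\,F_iu_i&F_i
\end{bmatrix}.
\end{equation}
These matrices are Metzler, and they are symmetric if $u=w$.

For tuples of vectors let $\langle w,u\rangle=\sum_i\mu_iw_i^Tu_i$. The operators $P$ and $P^*$ are adjoint for this product. Let $\phi$ multiply the $i$th member of a tuple by
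\[
\phi_i=\E\{e^{F_i\tau_i}\}=e^{F_id_i}(I-F_i/v_i)^{-1}.
\]
Since $\norm{\phi_i}<1$ for $d_i\ge0$, we may define $G(d)=G_\infty+H(d)$ on $\R_+^m$ by
\begin{equation}\label{eq:5}
\begin{aligned}
G_\infty&=-\langle w,(I-P^*)u\rangle,\\
H(d)&=\big\langle(I-P)w,\ \phi(I-P^*\phi)^{-1}(I-P^*)u\big\rangle .
\end{aligned}
\end{equation}

To obtain estimates on the whole orthant, we remove the unbounded scalar factors from $\cT$. Put $(\hat\cT X)_i=e^{-2\varepsilon s_id_i}(\cT X)_i$, and let $\hat\rho(d)$ be the spectral radius of $\hat\cT(d)$. Thus $\hat\rho=\rho$ when $s=0$.

\begin{lemma}\label{lem:2}
Fix a coupling and $s$. For all small $\varepsilon>0$, we have $\alpha(A_i)=\varepsilon s_i$, and $\hat\rho(d)$ is a simple eigenvalue of $\hat\cT(d)$ for every $d\in\R_+^m$. Moreover,
\begin{equation}\label{eq:6}
\hat\rho(d)=1+2\varepsilon\Big(G(d)+\sum_i\frac{\mu_is_i}{v_i}\Big)+O(\varepsilon^2)
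\end{equation}
uniformly on $\R_+^m$. The expansion remains valid after any fixed number of differentiations in $d$.
\end{lemma}

\begin{IEEEproof}
Write the state as $(y,\sqrt\varepsilon z)$ with $y$ scalar. In the coordinates $(y,z)$, the flow of $A_i-\varepsilon s_iI$ is
\begin{equation}\label{eq:7}
\dot z=F_i(z-u_iy),\qquad \dot y=-\varepsilon w_i^T\dot z .
\end{equation}
Its matrix is $B_iF_iC_i$, where $B_i=\sm{-\varepsilon w_i^T\\ I}$ and $C_i=[\,-u_i\ \ I\,]$. Let $J_i=C_iB_i=I+\varepsilon u_iw_i^T$. The eigenvalues of $B_iF_iC_i$ are $0$ and those of $F_iJ_i$, which is Hurwitz for small $|\varepsilon|$. This gives $\alpha(A_i)=\varepsilon s_i$. The power series of the exponential gives
\[
e^{B_iF_iC_it}=I+B_i(e^{F_iJ_it}-I)J_i^{-1}C_i .
\]
Hence, in these coordinates, $\hat\cT$ is smooth in $(\varepsilon,d)$, and each of its derivatives is bounded for small $|\varepsilon|$ and $d\in\R_+^m$.

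At $\varepsilon=0$ the flow \eqref{eq:7} is triangular, with diagonal blocks $1$ and $e^{F_it}$. So $\hat\cT$ is block triangular. One diagonal part is $P$, and the others have spectral radius at most $\max_i\E\norm{e^{F_i\eta_i}}<1$. Thus $1$ is a simple eigenvalue and equals the spectral radius. This holds for every operator in the compact closure of $\{\hat\cT(d)|_{\varepsilon=0}:d\in\R_+^m\}$.

On a neighborhood of that compact set there is exactly one eigenvalue near $1$, and it depends analytically on the operator. For small $|\varepsilon|$ it must be $\hat\rho$, because $\hat\rho$ is an eigenvalue and is close to $1$. By Taylor's theorem, it remains only to compute $\partial_\varepsilon\hat\rho$ at $\varepsilon=0$.

For $\varepsilon=0$ and $y=1$, each visit to mode $i$ maps $z$ to $u_i+e^{F_i\tau_i}(z-u_i)$. These maps contract in mean square. Iterating them from the infinite past gives a stationary law for $(r(t_k),z(t_k))$ with finite second moments. Let $(r,z)$ have this law, and put $\zeta=(1,z^T)^T$. For the eigenvalue $1$, a right eigenvector is $X_i=\diag(1,0)$ and a left eigenvector is the functional $X\mapsto\E\{\zeta^TX_r\zeta\}$. Their pairing is $1$. Therefore
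\[
\partial_\varepsilon\hat\rho\,\big|_{0}=\partial_\varepsilon\E\{e^{2\varepsilon s_r\eta_r}y(\tau_r)^2\}\big|_{0},
\]
where \eqref{eq:7} is run in mode $r$ from $\zeta$. By \eqref{eq:7}, $y(\tau_r)=1+\varepsilon w_r^T(z-z(\tau_r))$. With $\bar z_i=\E\{z\mid r=i\}$, this yields
\[
\tfrac12\partial_\varepsilon\hat\rho\,\big|_{0}=\sum_i\mu_is_i/v_i+\langle w,(I-\phi)(\bar z-u)\rangle .
\]
Stationarity gives $\bar z=P^*(u+\phi(\bar z-u))$, so
\[
\bar z-u=-(I-P^*\phi)^{-1}(I-P^*)u .
\]
Substituting $I-\phi=(I-P^*\phi)-(I-P^*)\phi$ shows that the last inner product is $G(d)$.
\end{IEEEproof}

In the next lemma, convergence means uniform convergence on $\R_+^m$, together with uniform convergence of each derivative on compact subsets of $(0,\infty)^m$.

\begin{lemma}\label{lem:3}
Let $\chi$ be a smooth function on $\R^m$ with compact support.
\begin{enumerate}
\item[(a)] For every constant $c$, the function $c+\chi$ is a limit of functions $G$ of couplings.
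\item[(b)] If $\Pi$ is not reversible, then $\chi$ is a limit of functions $H$ of couplings with $u=w$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first show that $\chi$ is a limit of functions $H$, with $u=w$ in the non-reversible case. Taking direct sums of couplings adds their constants $G_\infty$ and their functions $H$, and it preserves the condition $u=w$. In the variables $x_i=e^{-d_i}$ we have $\chi=x_1\cdots x_m\tilde\chi(x)$, with $\tilde\chi$ smooth on $[0,1]^m$. Polynomials approximate $\tilde\chi$ together with any finite number of its derivatives. So it suffices to approximate $ce^{-\nu^Td}$, where $c\in\R$ and all $\nu_i>0$.

\emph{The matrices $F_i$.} Fix a mode $i_0$. If $\Pi$ is not reversible, choose it so that $P$ and $P^*$ differ in row $i_0$. Take a walk $\ell_1,\dots,\ell_k$ that visits every mode, with $\ell_1=\ell_k=i_0$ and $p^*_{\ell_a\ell_{a+1}}>0$. Choose $\lambda_a>0$ with $\sum_{a:\ell_a=i}\lambda_a=\nu_i$.

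Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\R^{k+1}$. For small $\theta>0$ put
\[
\omega_a=\frac{\mathbf e_{a-1}+\theta\mathbf e_a}{\sqrt{1+\theta^2}}\quad(1\le a\le k),\qquad \delta=\frac{\theta}{1+\theta^2}.
\]
Then $\omega_a^T\omega_{a+1}=\delta$, and $\omega_a,\omega_b$ have disjoint supports if $|a-b|\ge2$. Consecutive modes of the walk differ, so the vectors $\omega_a$ with $\ell_a=i$ have disjoint supports. Hence, for $\kappa>\max_a\lambda_a$, the matrices
\[
F_i=-\kappa I+\sum_{a:\ell_a=i}(\kappa-\lambda_a)\omega_a\omega_a^T
\]
are symmetric, negative definite and Metzler.

The vector $\xi=(1,\theta,\dots,\theta^k)^T$ is proportional to $\omega_a$ on the support of $\omega_a$. So every entry of every $F_i\xi$ is negative. Adding one large multiple of $\xi$ to all $u_i$ and $w_i$ enforces $F_iu_i\le0$ and $F_iw_i\le0$, and it does not change \eqref{eq:5}. We may therefore ignore these sign conditions when choosing $u$ and $w$.

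\emph{The vectors $u_i,w_i$.} Given $L\in\R$, we arrange that for $1\le a\le k$,
\begin{equation}\label{eq:8}
\begin{aligned}
\omega_a^T((I-P)w)_{\ell_a}&=L\,\mathbf 1_{a=1},\\
\omega_a^T((I-P^*)u)_{\ell_a}&=\mathbf 1_{a=k}.
\end{aligned}
\end{equation}
The $\omega_a$ are linearly independent, so there are vectors $f_b$ with $\omega_a^Tf_b=\mathbf 1_{a=b}$. Choose $h,h'\in\R^m$ with $((I-P)h)_{i_0}=L$ and $((I-P^*)h')_{i_0}=1$. Then $w_i=h_if_1$ and $u_i=h_i'f_k$ satisfy \eqref{eq:8}.

If $\Pi$ is not reversible, the rows $i_0$ of $I-P$ and $I-P^*$ are distinct and both have diagonal entry $1$. They are thus linearly independent, and we may also require
\[
((I-P^*)h)_{i_0}=((I-P)h')_{i_0}=0 .
\]
In this case the choice $u_i=w_i=h_if_1+h_i'f_k$ satisfies \eqref{eq:8}.

\emph{The limits.} Put $\varphi_a=e^{-\lambda_ad_{\ell_a}}/(1+\lambda_a/v_{\ell_a})$ and $\Lambda=\diag(\varphi_a)$. As $\kappa\to\infty$, the function $e^{-\kappa d_i}/(1+\kappa/v_i)$ converges to $0$. Hence $\phi_i$ converges to $\sum_{a:\ell_a=i}\varphi_a\omega_a\omega_a^T$, and its norm stays bounded away from $1$. Expand the inverse in \eqref{eq:5} as a geometric series and use \eqref{eq:8}. This shows that $H$ converges to
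\begin{equation}\label{eq:9}
\mu_{i_0}L\,\big[\Lambda(I-\delta M\Lambda)^{-1}\big]_{1k},\qquad M_{ab}=p^*_{\ell_a\ell_b}\mathbf 1_{|a-b|=1}.
\end{equation}
There are no diagonal terms in $M$ because $p^*_{ii}=0$. Since $M$ is tridiagonal, the lowest power of $\delta$ in \eqref{eq:9} comes only from the index sequence $1,2,\dots,k$. So \eqref{eq:9} equals
\[
L\delta^{k-1}\big(c_0e^{-\nu^Td}+O(\delta)\big),
\]
where $c_0>0$ does not depend on $\delta$, and the error bound is uniform on $\R_+^m$ for each derivative. Take $L=c\,\delta^{1-k}/c_0$ and let $\theta\to0$. This proves the claim about $H$, and with it (b).

For (a), it remains to adjust the constant. A scalar coupling with $F_i=-\kappa$ can have any prescribed $G_\infty$, because the bilinear form defining $G_\infty$ is nonzero and is unchanged when constants are added to $u$ and $w$. Its function $H$ converges to $0$ as $\kappa\to\infty$. A direct sum with such a coupling completes the proof.
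\end{IEEEproof}

\subsection{Shape and Convexity Results}

\begin{theorem}\label{thm:1}
Fix an irreducible $\Pi$ with $m\ge2$. Let $\overline D\subset(0,\infty)^m$ be a compact $m$-dimensional smooth submanifold with boundary, not necessarily connected, and let $D$ be its interior. Let $q\ge1$ and $\beta>0$. Each of the following holds for some dimension $n$, some Metzler matrices $A_i$, and some diffeomorphism $\psi$ of $\R^m$ with $\norm{\psi-\mathrm{id}}_{C^q}<\beta$:
\begin{enumerate}
\item[(a)] $\alpha(A_i)>0$ for all $i$, and $\cS=\psi(D)$;
\item[(b)] $\alpha(A_i)<0$ for all $i$, and $\R_+^m\setminus\cS=\psi(\overline D)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Choose a smooth function $g$ that is negative on $D$ and positive off $\overline D$, has nonzero gradient on $\partial D$, and equals $1$ outside a box $[0,R]^m$.

Suppose that a smooth function $h$ is sufficiently close to $g$, uniformly on the box and in $C^{q+1}$ near $\partial D$. By the implicit function theorem, its zero set in the box is a normal graph over $\partial D$ with small $C^q$ norm. Extend this normal displacement by a cutoff in a tubular neighborhood. We obtain a diffeomorphism $\psi$ with $\norm{\psi-\mathrm{id}}_{C^q}<\beta$ such that, within the box,
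\begin{equation}\label{eq:10}
\{h<0\}=\psi(D),\qquad\{h\le0\}=\psi(\overline D).
\end{equation}

(a) Apply Lemma~\ref{lem:3}(a) to $g$, and then Lemma~\ref{lem:2} with $s=0$. This gives $\varepsilon>0$ and Metzler matrices with $\alpha(A_i)=0$ for which $h=(\rho-1)/(2\varepsilon)$ is as close to $g$ as we wish, uniformly on $\R_+^m$ and in $C^{q+1}$ near $\partial D$. In particular, $\rho>1$ outside the box.

Keep $\varepsilon$ fixed and replace each $A_i$ by $A_i+\sigma I$, with $\sigma>0$ small. The integrand in \eqref{eq:3} is multiplied by $e^{2\sigma\tau_i}\ge1$, so $\rho>1$ still holds outside the box. On the compact box, $\rho$ is a simple eigenvalue. So $h$ and its derivatives change there by $O(\sigma)$, and \eqref{eq:10} applies. Lemma~\ref{lem:1} gives $\cS=\psi(D)$.

(b) Apply the lemmas to $-g$, put $h=(1-\rho)/(2\varepsilon)$, and take $\sigma<0$ small. Now $\rho<1$ outside the box. Inside it, the instability set is $\{h\le0\}=\psi(\overline D)$.
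\end{IEEEproof}

\begin{remark}
By (b), stable positive subsystems can be destabilized on a prescribed finite collection of tiny islands of dwell times and nowhere else. Tests on a fixed finite grid therefore cannot certify stability on a box, even when $m=2$.
\end{remark}

For symmetric subsystems, the answer depends on the chain.

\begin{theorem}\label{thm:2}
Let $\Pi$ be irreducible.
\begin{enumerate}
\item[(a)] If $\Pi$ is reversible and the $A_i$ are simultaneously similar to symmetric matrices, then $\cS$ is convex. For fixed $P$, the function $\log\rho$ is jointly convex in $d$ and $(1/v_1,\dots,1/v_m)$ wherever the family is admissible.
\item[(b)] Suppose $\Pi$ is not reversible. Let $\Gamma\subset O\subset\R_+^{m-1}$, with $\Gamma$ compact and $O$ relatively open. Then there are symmetric Metzler matrices $A_i$, of some dimension, such that the projection of $\cS$ onto the first $m-1$ coordinates contains $\Gamma$ and is contained in $O$. In particular, $\cS$ can have arbitrarily many connected components.
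\end{enumerate}
Thus $\cS$ is convex for all symmetric families if and only if it is connected for all symmetric families, and this happens if and only if $\Pi$ is reversible.
\end{theorem}

\begin{IEEEproof}
(a) We may assume that the $A_i$ are symmetric and admissible. For the inner product $\sum_i\mu_i\tr(X_iY_i)$, both $P$ and $\diag(\mathcal L_i)$ are self-adjoint. Choose an orthonormal basis made of eigenvectors of the individual $\mathcal L_i$. In this basis $P$ has a symmetric matrix $Z$, and $\cT=e^\Theta Z$ by \eqref{eq:3}. Here $\Theta$ is diagonal, and an eigenvalue $\lambda$ of $\mathcal L_i$ contributes the entry
\begin{equation}\label{eq:11}
\lambda d_i-\log(1-\lambda/v_i).
\end{equation}
Therefore $\rho=\norm{e^{\Theta/2}Ze^{\Theta/2}}$.

Given real diagonal $\Theta_0,\Theta_1$, put $\Theta(z)=(1-z)\Theta_0+z\Theta_1$ for complex $z$. The norm of $e^{\Theta(z)/2}Ze^{\Theta(z)/2}$ depends only on $\operatorname{Re}z$, since $\operatorname{Im}z$ contributes unitary factors. By Hadamard's three lines theorem, $\log\norm{e^{\Theta/2}Ze^{\Theta/2}}$ is convex in $\Theta$. It is also nondecreasing in each entry, since lowering an entry multiplies the matrix on both sides by a contraction. Finally, \eqref{eq:11} is convex in $(d_i,1/v_i)$. So $\log\rho$ is convex, and Lemma~\ref{lem:1} applies.

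(b) Write $d=(d',d_m)$. Choose a smooth $\chi$ with compact support such that $\chi=-2$ on $\Gamma\times\{0\}$, and $\chi(d)=0$ whenever $d\in\R_+^m$ and $d'\notin O$. Lemma~\ref{lem:3}(b) gives a coupling with $u=w$ and $|H-\chi|<1/2$ on $\R_+^m$. For this coupling,
\[
G_\infty=-\tfrac12\sum_{i,j}\mu_ip_{ij}\norm{u_i-u_j}^2\le0 .
\]
Take $s_m=(1-G_\infty)v_m/\mu_m>0$ and $s_i=0$ for $i<m$. The matrices \eqref{eq:4} are symmetric and Metzler, and \eqref{eq:6} becomes
\[
\hat\rho=1+2\varepsilon(1+H)+O(\varepsilon^2).
\]
Since $s\ge0$, we have $\rho\ge\hat\rho$ on $\R_+^m$, with equality when $d_m=0$. For small $\varepsilon$ it follows that $\rho<1$ on $\Gamma\times\{0\}$, and that $\rho>1$ whenever $d'\notin O$. To obtain many components, let $O$ be a union of disjoint balls and let $\Gamma$ be the set of their centers.
\end{IEEEproof}

\subsection{Algebraic Boundaries}

\begin{theorem}\label{thm:3}
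Let $\Pi$ be irreducible and let the $A_i$ be arbitrary real matrices.
\begin{enumerate}
\item[(a)] Every semialgebraic subset of $\partial\cS$ is contained in a finite union of affine hyperplanes.
\item[(b)] Suppose that $m=2$, $n\ge2$, the pair $(A_1,A_2)$ is irreducible, and both matrices have only real eigenvalues. Then every semialgebraic subset of $\partial\cS$ is finite.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We may assume $\cS\ne\emptyset$. By Lemma~\ref{lem:1}, the family is admissible and $\rho=1$ on $\partial\cS$.

(a) A semialgebraic set is a finite union of points and of images of open cubes under maps that are both analytic and semialgebraic \cite[Prop.~2.9.10]{BCR}. Suppose that one such image in $\partial\cS$ lies in no hyperplane. Choose $m+1$ points of the cube whose images are affinely independent, and a polynomial path in the cube that passes sufficiently close to all of them. Its image is an analytic arc $\gamma(s)$ in $\partial\cS$ that lies in no hyperplane. The coordinates of $\gamma$ are algebraic functions of $s$.

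Bring the family to a block triangular form with irreducible diagonal families. By Lemma~\ref{lem:4} in the Appendix, each $\rho_a$ is a simple eigenvalue, so it is real analytic on $\R^m$. The product $\prod_a(\rho_a(\gamma(s))-1)$ vanishes identically, and hence so does one factor. We pass to the corresponding block. The family is now irreducible, $\rho=1$ along $\gamma$, and $\rho<1$ at some point of $\R_+^m$.

We next separate the exponential dependence on $d$ from the polynomial dependence. Write $A_i=S_i+N_i$ with $S_i$ semisimple and $N_i$ nilpotent, both real polynomials in $A_i$. For $z,d\in\R^m$, let $\cT(z,d)$ be the operator of Lemma~\ref{lem:4} with
\[
U_i=e^{S_iz_i+N_id_i}.
\]
Then $\cT(d,d)=\cT(d)$, and
\begin{equation}\label{eq:12}
\det(I-\cT(z,d))=\sum_\lambda q_\lambda(d)\,e^{\lambda^Tz},
\end{equation}
where $\lambda$ runs over finitely many distinct vectors in $\mathbb C^m$ and the $q_\lambda$ are polynomials. This expression vanishes at $z=d=\gamma(s)$. No nonzero complex linear form is constant along $\gamma$, as its real or imaginary part would give a hyperplane containing $\gamma$. By Lemma~\ref{lem:5} in the Appendix, every $q_\lambda$ vanishes along $\gamma$.

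Fix a point $d^0$ of $\gamma$. By \eqref{eq:12}, the number $1$ is an eigenvalue of $\cT(z,d^0)$ for \emph{every} $z\in\R^m$. Let $\varrho(z)$ be the spectral radius of this operator. The set $\{z:\varrho(z)=1\}$ is closed and contains $d^0$. At each of its points the eigenvalue $1$ is simple, by Lemma~\ref{lem:4}. So for nearby $z$ the eigenvalues $1$ and $\varrho(z)$ must coincide, and the set is also open. Hence $\varrho\equiv1$.

Inequality \eqref{eq:13} of Lemma~\ref{lem:4} now gives
\[
0\ge\sum_i\mu_i(z_i+1/v_i)\tr A_i\qquad\text{for all }z\in\R^m .
\]
This forces $\tr A_i=0$ for all $i$. But then \eqref{eq:13}, with $U_i=e^{A_id_i}$, gives $\rho(d)\ge1$ for every $d$. This is a contradiction.

(b) By (a), an infinite semialgebraic subset of $\partial\cS$ contains a segment. Since $\rho$ is analytic, it then equals $1$ on a whole line in $\R^2$. In what follows, ``bounded'' means bounded as $d$ runs over this line.

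Let $(X_1,X_2)$ be a positive definite fixed point of $\cT(d)$, as given by Lemma~\ref{lem:4}. For $\{i,j\}=\{1,2\}$, put
\[
Y_i(t)=X_j^{1/2}e^{A_i(d_i+t)}X_i^{-1/2}.
\]
The fixed point equation reads $\E\{Y_i(\eta_i)^TY_i(\eta_i)\}=I$. The entries of $Y_i$ lie in the span of the entries of $e^{A_it}$. This is a finite-dimensional space of functions, independent of $d$, on which $(\E\{f(\eta_i)^2\})^{1/2}$ is a norm. Hence $Y_i(0)$ and $Y_i'(0)$ are bounded.

The product $\det Y_1(0)\det Y_2(0)=e^{d_1\tr A_1+d_2\tr A_2}$ is bounded on the line, so it is constant there. Thus each $Y_i(0)^{-1}$ is bounded too, and so are
\begin{align*}
Y_i(0)^{-1}Y_i'(0)&=X_i^{1/2}A_iX_i^{-1/2},\\
Y_i'(0)Y_i(0)^{-1}&=X_j^{1/2}A_iX_j^{-1/2}.
\end{align*}
That is, $A_i^TX_kA_i\le cX_k$ for all $i,k\in\{1,2\}$, with a fixed constant $c$. Every limit point of $X_k/\norm{X_k}$ satisfies the same inequalities. Its kernel is therefore invariant under both matrices, and is zero by irreducibility. So $X_1$ and $X_2$ have bounded condition numbers. The same then holds for $e^{A_id_i}=X_j^{-1/2}Y_i(0)X_i^{1/2}$.

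For some $i$, the coordinate $d_i$ takes every real value on the line. The eigenvalues of this $A_i$ are real, so the bound on the condition number excludes both distinct eigenvalues and nontrivial Jordan blocks. Thus $A_i$ is a multiple of $I$. A real eigenvector of the other matrix then spans a common invariant line, which contradicts irreducibility because $n\ge2$.
\end{IEEEproof}

\begin{remark}
A sphere is not covered by finitely many hyperplanes, so $\psi$ cannot be omitted from Theorem~\ref{thm:1}. There is also a consequence for design. By the Tarski--Seidenberg theorem, feasibility of finitely many matrix inequalities that are polynomial in $d$ and in auxiliary variables defines a semialgebraic set of $d$. Such inequalities can describe $\cS$ exactly only if $\partial\cS$ lies in finitely many hyperplanes. By contrast, for fixed $d$ the stabilizing rate matrices form a semialgebraic set, by \cite[Th.~1]{XLSM}.
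\end{remark}

\section{Illustrative Example}

Table~\ref{tab:1} lists the three systems plotted in \cite{XLSM}. In each of them $m=2$ and $v_1=v_2=1$.

\begin{table}[hbt]
\centering
\caption{The three systems of \cite{XLSM}}
\label{tab:1}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|cc|}
\hline
Case&$A_1$&$A_2$\\ \hline
1&$\sm{-1.2&5\\0&-1}$&$\sm{-0.6&0\\1&-0.6}$\\
2&$\sm{-1&0\\1&-1}$&$\sm{0.3&0.1\\0&0.2}$\\
3&$\sm{-0.5&0\\0.1&0.4}$&$\sm{0.3&1.5\\0&-3}$\\ \hline
\end{tabular}
\end{table}

All eigenvalues are real, and no pair has a common eigenvector. In Cases 1 and 2, one matrix has only the eigendirection $(0,1)$, which the other does not preserve. In Case 3, the eigendirections are $(0,1)$ and $(9,-1)$ for $A_1$, and $(1,0)$ and $(5,-11)$ for $A_2$. By Theorem~\ref{thm:3}(b), none of the three boundaries contains a segment or any other algebraic arc.

The nearly straight appearance in Case 2 has a simple explanation. Here $\rho^2$ is the spectral radius of $X\mapsto\E\{K^TXK\}$, where $K=e^{A_2\tau_2}e^{A_1\tau_1}$ has nonnegative entries. Hence $\E\{K_{11}^2\}\le\rho^2\le\E\norm{K}^2$, with
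\[
K_{11}=e^{-\tau_1}\big(e^{0.3\tau_2}+\tau_1(e^{0.3\tau_2}-e^{0.2\tau_2})\big).
\]
For $d_1,d_2\ge1$, both bounds are within constant factors of $d_1^2e^{-2d_1+0.6d_2}$. On that part of the boundary,
\[
0.3\,d_2=d_1-\log d_1+O(1),
\]
so the departure from a straight line is only logarithmic.

Case 3 has a hidden symmetry. For the positive definite matrix $W=\sm{11&5\\5&45}$,
\[
WA_1=\begin{bmatrix}-5&2\\2&18\end{bmatrix},\qquad
WA_2=\begin{bmatrix}3.3&1.5\\1.5&-127.5\end{bmatrix}.
\]
So both matrices $W^{1/2}A_iW^{-1/2}$ are symmetric. A chain with two modes is reversible, and Theorem~\ref{thm:2}(a) proves the convexity that was observed numerically in \cite{XLSM}.

\section{Conclusions}

When the state dimension is unrestricted, the stability region in the fixed dwell times can approximate any smooth domain with compact closure in the open orthant, with the correct topology. Its boundary is nevertheless never both curved and algebraic. For symmetric subsystems, detailed balance is exactly the condition on the chain that guarantees a convex design problem. Our constructions give no useful bound on the dimension needed for a given shape. Finding such a bound, and deciding whether Theorem~\ref{thm:2} holds for almost sure stability, are left open.

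\appendix

The following two lemmas serve the proof of Theorem~\ref{thm:3}. The first adapts the usual Perron--Frobenius argument. The second is a classical special case of the Ax--Lindemann theorem \cite{Ax}, proved here for completeness.

\begin{lemma}\label{lem:4}
Let the family $(A_i)$ be admissible and irreducible. Let $U_i$ be an invertible real polynomial in $A_i$, and put $K_i=U_ie^{A_i\eta_i}$. Then the spectral radius $\varrho$ of the operator $(\cT X)_i=\E\{K_i^T(PX)_iK_i\}$ is an algebraically simple eigenvalue with a positive definite eigenvector, and
\begin{equation}\label{eq:13}
\frac n2\log\varrho\ge\sum_i\mu_i\Big(\log|\det U_i|+\frac{\tr A_i}{v_i}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $X\ne0$ be any positive semidefinite eigenvector for $\varrho$, and let $V_i=\ker X_i$. If $p_{ij}>0$, the eigenvalue equation gives $U_ie^{A_it}V_i\subset V_j$ for all $t\ge0$. Since $P$ is irreducible, all $V_i$ have the same dimension, and these inclusions are equalities. Comparison with $t=0$ shows that $e^{A_it}V_i=V_i$. So $V_i$ is invariant under $A_i$, hence under $U_i$, and $V_j=V_i$. The $V_i$ are therefore a single proper common invariant subspace, which must be zero. Thus $X$ is positive definite and $\varrho>0$.

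If there were an independent eigenvector $Y$ for $\varrho$, the line $X+tY$ would meet the boundary of the cone at a nonzero eigenvector. This has just been excluded. Every tuple lies between two multiples of $X$, so the powers of $\cT/\varrho$ are bounded. Hence $\varrho$ has no nontrivial Jordan block and is simple.

Finally, apply the concavity of $\log\det$ to $\varrho X_i=\sum_jp_{ij}\E\{K_i^TX_jK_i\}$. This gives
\[
n\log\varrho+\log\det X_i\ge2\E\log|\det K_i|+\sum_jp_{ij}\log\det X_j .
\]
Multiplying by $\mu_i$ and summing over $i$ cancels the terms in $X$ and yields \eqref{eq:13}.
\end{IEEEproof}

\begin{lemma}\label{lem:5}
Let $q_1,\dots,q_k$ and $f_1,\dots,f_k$ be complex-valued analytic algebraic functions on an interval. Suppose that $f_a-f_b$ is nonconstant for $a\ne b$. If $\sum_aq_ae^{f_a}\equiv0$, then every $q_a$ is identically zero.
\end{lemma}

\begin{IEEEproof}
Take a counterexample with the fewest terms, so that $k\ge2$ and no $q_a$ vanishes identically. After shrinking the interval and dividing by the first term, we have $q_1=1$ and $f_1=0$. Differentiation gives the shorter relation $\sum_{a\ge2}(q_a'+q_af_a')e^{f_a}\equiv0$. By minimality, $q_2'/q_2=-f_2'$. On a compact Riemann surface on which $q_2$ and $f_2$ are meromorphic, $dq_2/q_2$ has at most simple poles. But $f_2$ is nonconstant, so $df_2$ has a pole of order at least two. This is a contradiction.
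\end{IEEEproof}

\end{document}
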